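\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[sort]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eRad}{\widehat{\mathfrak{R}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rad}{rad}

\title{The Price of Calculable Risk Bounds for Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a risk bound computed from the data can be valid for all
stationary time series and still match the Rademacher bound when the data are
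i.i.d. It cannot. For binary classification, any such bound must, in the worst
case, be of order $r\log(1/r)$ on i.i.d.\ sources with Rademacher complexity
$r$. We attain this order with a bound that holds for every stochastic process
and uses only empirical Rademacher complexities and an observable measure of
drift. For real-valued forecasts with Lipschitz loss the answer is the same up
to a factor $\log\log(1/r)$. For general bounded losses, every valid bound can
be vacuous on an i.i.d.\ source with Rademacher complexity $O(1/n)$.
\end{abstract}

\section{Introduction}

With $n$ i.i.d.\ observations, the gap between risk and training error over a
class of classifiers $\G$ is at most the empirical Rademacher complexity
\[
\eRad_n=\E_\xi\left[\sup_{g\in\G}\frac2n\sum_{t=1}^n\xi_t\,g(X_t)\right],
\]
plus a confidence term of order $n^{-1/2}$ \citep{BM}. Here the $\xi_t$ are
independent random signs. This bound can be computed from the sample, and it
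adapts to the distribution that produced the sample. The usual bounds for
dependent data give up one of these properties. They either involve unknown
mixing coefficients \citep{Yu,MR}, or measure complexity on trees of
observations that were never seen \citep{RST15,KM}.

\citet{MS} proposed that stationarity alone is enough to keep both properties,
with a bound of the i.i.d.\ form. Their inequality is not correct as stated
(\S\ref{sec:risk}), but it raises a question that a counterexample to one
formula does not settle. Some other statistic might detect harmful dependence,
grow when it does, and otherwise stay within a constant of the Rademacher
complexity. How close to this can a calculable bound come?

We determine the answer for binary classification. On i.i.d.\ sources with
complexity at most $r$, the best guarantee available to a bound that is valid
for all stationary ergodic processes is
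\[
\Theta\big(r\log(1/r)\big).
\]
In particular, a complexity of order $1/\sqrt n$ can force a bound of order
$(\log n)/\sqrt n$. The lower bound applies to every function of the data, even
one designed for the class at hand. The upper bound needs no assumption on the
process for its validity.

\S\ref{sec:prelim} defines risk, complexity and validity. \S\ref{sec:results}
proves the lower bound, gives the matching upper bound, and treats other losses.
\S\ref{sec:discussion} compares these results with earlier ones and applies the
upper bound to processes with unknown mixing rates.

\section{Time Series, Risk, and Calculability}
\label{sec:prelim}

\paragraph{Notation}
We observe $Z_1^n=(Z_1,\dots,Z_n)$, where $Z_t=(X_t,Y_t)$ and the covariate
$X_t$ is available when $Y_t$ is forecast. For a single series, $X_t$ consists
of past values. Conversely, $(Y_t,X_{t+1})$ may always be read as a single
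series. The forecaster's information is $\F_{t-1}=\sigma(Z_1^{t-1},X_t)$.

Outside \S\ref{sec:general}, $\G$ is a countable class of measurable
$[0,1]$-valued functions of the covariate, and the loss $\ell(y,a)\in[0,1]$ is
$1$-Lipschitz in the forecast $a$. The class is {\bf binary} if its values lie
in $\{0,1\}$. In {\bf binary classification}, moreover, $Y_t\in\{0,1\}$ and
$\ell(y,a)=|y-a|$. We fix $\delta\in(0,1)$ and put $\kappa=\log(4/\delta)$. The
letter $C$ denotes universal constants.

\subsection{Rademacher Complexity}

We write $\eRad_m$ for the empirical complexity of the first $m$ observations
and $\Rad_m=\E\eRad_m$. Both lie in $[0,1]$, and $m\Rad_m$ is nondecreasing in
$m$ by Jensen's inequality. In binary classification $|y-a|=y+(1-2y)a$, so the
forecasts and their losses have the same complexity.

\subsection{Forecast Risk}
\label{sec:risk}

Let $\widehat R_n(g)=n^{-1}\sum_t\ell(Y_t,g(X_t))$ be the training error.
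\citet{MS} state their bounds for the marginal risk $\E\widehat R_n(g)$, which
stationarity does not control. Take the stationary Markov chain on $\{0,1\}$
that changes state with probability $\eta$, and the two constant classifiers.
Both have marginal risk $1/2$, and $\eRad_n\le n^{-1/2}$. Yet with probability
$(1-\eta)^{n-1}$, which can be arbitrarily close to one, one of them has no
training error.

Their proof averages over a tangent sequence. Given the data, this average is
the following quantity, which is the usual target when mixing is not assumed
\citep{RST15,KM}.

\begin{definition}[Conditional risk]
The {\bf conditional risk} of $g$ and the {\bf generalization gap} are
\[
R_n(g)=\frac1n\sum_{t=1}^n\E\big[\ell(Y_t,g(X_t))\mid\F_{t-1}\big],
\qquad
\Gamma_n=\sup_{g\in\G}\big(R_n(g)-\widehat R_n(g)\big).
\]
\end{definition}

\subsection{Calculable Bounds}

\begin{definition}[Validity]
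Given $n$, $\delta$, $\G$ and $\ell$, a {\bf calculable bound} is any
measurable function $B=B(Z_1^n)\ge0$. It is {\bf valid} if
$\P(\Gamma_n\le B)\ge1-\delta$ for every stationary ergodic process.
\end{definition}

\begin{definition}[Price of validity]
For binary classification, let
\[
\Pi_n(r)=\sup_{\G}\ \inf_{B\text{ valid}}\
\sup\big\{\E_PB:\ P\text{ is an i.i.d.\ source with }\Rad_n\le r\big\},
\]
where the outer supremum ranges over all covariate spaces and binary classes,
and an empty supremum is zero.
\end{definition}

If validity were required only for i.i.d.\ sources, symmetrization and
McDiarmid's inequality would make this quantity $O(r+\sqrt{\kappa/n})$. A bound
of the form proposed by \citet{MS} would give the same order for $\Pi_n(r)$.

\section{Risk Bounds}
\label{sec:results}

We begin with the lower bound and its proof. The remaining proofs are in the
Appendix.

\subsection{A Lower Bound for All Calculable Bounds}

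\begin{theorem}
\label{thm:lower}
Let $k$ be an even integer with $\sqrt n\le k\le n$. There is a finite class of
binary classifiers with the following property. For every valid bound $B$ there
is an i.i.d.\ source under which
\[
\Rad_n\le\frac{9k}{n}
\qquad\text{and}\qquad
\P\left(B\ge\frac{k}{16n}\log_2\frac nk\right)\ge1-\delta-\varepsilon_n,
\]
where $\varepsilon_n=1/n+2(2+\log_2n)e^{-\sqrt n/32}\to0$.
\end{theorem}

The labels will be determined by about $\log_2(n/k)$ hidden polynomials. As in
the secret sharing scheme of \citet{Shamir}, the first $k$ observations that
involve a polynomial leave its labels unpredictable. The polynomials are
revealed at geometrically spaced times, so their contributions to the
conditional risk add up. Their contributions to the Rademacher complexity do
not: a classifier that gets one polynomial wrong vanishes on all but $2k$ of the
observations that involve it or any later one.

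\begin{proof}[Proof of Thm.~\ref{thm:lower}]
\emph{The class and the sources.}
Put $L=2+\lfloor\log_2(n/k)\rfloor$. Let $\mathbb F$ be a field whose size
$q\ge n^3$ is a power of two. Fix $U\subset\mathbb F$ with $|U|=q/2$, and a
bijection $u\mapsto\bar u$ from $U$ to its complement. A covariate is a tuple
$(u,v_1,\dots,v_j)\in U\times\mathbb F^j$ with $1\le j\le L$. For each sequence
$\omega=(p_1,\dots,p_L)$ of polynomials over $\mathbb F$ of degree less than
$2k$, the class contains
\[
g_\omega(u,v_1,\dots,v_j)=\one\{p_j(\bar u)\in U\}\prod_{i=1}^j\one\{p_i(u)=v_i\}.
\]
Under the i.i.d.\ source $P_\omega$, draw $u_t$ uniformly from $U$, and
independently draw $J_t\in\{1,\dots,L\}$ with $\P(J_t\ge j)=2^{1-j}$. Set
\[
X_t=\big(u_t,p_1(u_t),\dots,p_{J_t}(u_t)\big),\qquad
Y_t=g_\omega(X_t)=\one\{p_{J_t}(\bar u_t)\in U\}.
\]
The points $u_1,\dots,u_n$ are distinct except with probability at most
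$n^2/q\le1/n$.

\emph{Each source has small complexity.}
Suppose the $u_t$ are distinct. Take $\omega'\ne\omega$, and let $j$ be the
first index with $p'_j\ne p_j$. If $J_t<j$, then $g_{\omega'}(X_t)=Y_t$. If
$J_t\ge j$, then $g_{\omega'}(X_t)=0$ unless $u_t$ is a root of $p_j'-p_j$,
which happens fewer than $2k$ times. Including $\omega'=\omega$ as the case
$j=L+1$, we get
\[
\sup_{\omega'}\sum_{t=1}^n\xi_tg_{\omega'}(X_t)
\le 2k+\max_{1\le j\le L+1}\sum_{t:\,J_t<j}\xi_tY_t .
\]
Given the data, the last sums form a martingale in $j$. By Doob's inequality
their maximum has mean at most $2\sqrt n$. Therefore
$\Rad_n\le4(k+\sqrt n)/n+1/n\le9k/n$.

\emph{The mixture has a large gap.}
Let $\bar P$ be the law obtained by drawing $\omega$ uniformly and then sampling
from $P_\omega$. Call time $t$ \emph{fresh} if $u_1,\dots,u_t$ are distinct and
\[
\#\{s\le t:J_s\ge J_t\}\le k .
\]
This event belongs to $\F_{t-1}$. Suppose $t$ is fresh and $J_t=j$. The
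observations $(Z_1^{t-1},X_t)$ involve $p_j$ only through its values at the
points $u_s$ with $s\le t$ and $J_s\ge j$, and at the points $\bar u_s$ with
$s<t$ and $J_s=j$. There are at most $2k-1$ such points, and $\bar u_t$ is not
among them. The values of $p_j$ at any $2k$ distinct points are independent and
uniform, and $p_j$ is independent of the other polynomials and of all the
$(u_s,J_s)$. So under $\bar P$ the label $Y_t$ is a fair coin given $\F_{t-1}$.

Let $F$ be the number of fresh times up to $n$. Every classifier has
$R_n(g)\ge F/(2n)$, while $g_\omega$ has no training error. Hence
$\Gamma_n\ge F/(2n)$ almost surely under $\bar P$.

To count fresh times, fix $j\le L$ and consider the first $k2^{j-2}\le n$ times.
The number of them with $J_t\ge j$ is binomial with mean $k/2$, so it exceeds
$k$ with probability at most $e^{-k/6}$. The number with $J_t=j$ is binomial
with mean at least $k/4$, so it is below $k/8$ with probability at most
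$e^{-k/32}$. If neither happens and the $u_t$ are distinct, there are at least
$k/8$ fresh times with $J_t=j$. Summing over $j$ gives
\begin{equation}
\label{eq:mixture}
\bar P\left(\Gamma_n\ge\frac{kL}{16n}\right)\ge1-\frac1n-2Le^{-k/32}\ge1-\varepsilon_n .
\end{equation}

\emph{Passing to an ergodic process.}
Let $\omega_t$ be the stationary Markov chain that is redrawn uniformly with
probability $\eta>0$ at each step and otherwise stays put. Given this chain,
draw the $Z_t$ independently from $P_{\omega_t}$. The resulting process $Q_\eta$
is stationary and ergodic.

The space of samples $Z_1^n$ is finite, and $Q_\eta\to\bar P$ on it as
$\eta\to0$. On each sample with positive $\bar P$-probability the conditional
probabilities converge too, and so does $\Gamma_n$. Put
$\theta=\frac k{16n}\log_2\frac nk$, which is strictly less than
$\frac{kL}{16n}$. Validity gives
$Q_\eta(B\ge\theta)\ge Q_\eta(\Gamma_n\ge\theta)-\delta$. Letting $\eta\to0$ and
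using \eqref{eq:mixture}, we obtain
$\bar P(B\ge\theta)\ge1-\delta-\varepsilon_n$. Since $\bar P$ is an average of
the $P_\omega$, one of them satisfies the same inequality.
\end{proof}

The proof uses validity only for hidden Markov models with finitely many states
and strictly positive transition probabilities. Assuming geometric mixing at an
unknown rate would therefore not help.

\subsection{Matching Empirical Rademacher Bounds}
\label{sec:upper}

The construction charges the Rademacher complexity once for each doubling of
the sample size. A bound that does the same is valid, provided it also checks
that each stretch of data resembles the past.

Put $m_i=\lceil n/2^i\rceil$. For $1\le i\le\lceil\log_2n\rceil$, define the
block $I_i=\{m_i+1,\dots,m_{i-1}\}$ and its past $T_i=\{1,\dots,m_i\}$. The
blocks partition $\{2,\dots,n\}$, and $|I_i|\le m_i\le2n/2^i$. Let
\[
d_I(f,g)=\sum_{t\in I}|f(X_t)-g(X_t)|,\qquad
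\Delta_i=\sup_{f,g\in\G}\big(d_{I_i}(f,g)-4\,d_{T_i}(f,g)\big).
\]
The {\bf drift} $\Delta_i\ge0$ is large when two forecasters that had nearly
agreed begin to differ.

\begin{theorem}
\label{thm:upper}
There is a universal constant $C_0$ such that, for every binary class, the
statistic
\begin{equation}
\label{eq:bound}
B=\frac{C_0}{n}\sum_{i}\big(m_i\eRad_{m_i}+\Delta_i\big)+C_0\sqrt{\frac\kappa n}
\end{equation}
satisfies $\P(\Gamma_n\le B)\ge1-\delta$ for every stochastic process. If the
covariates are i.i.d.\ and $\max\{\Rad_n,\sqrt{\kappa/n}\}\le r\le1$, then
\begin{equation}
\label{eq:size}
\E B\le\frac Cn\sum_im_i\Rad_{m_i}+C\sqrt{\frac\kappa n}\le Cr\log\frac er .
\end{equation}
\end{theorem}

Applying Thm.~\ref{thm:lower} with the largest even $k\le rn/9$ now gives our
main result.

\begin{corollary}
\label{cor:price}
For each $\delta$ there are $c_\delta,C_\delta>0$ such that, for all large $n$
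and all $r\in[18/\sqrt n,1]$,
\[
c_\delta\,r\log\frac er\le\Pi_n(r)\le C_\delta\,r\log\frac er .
\]
\end{corollary}

Real-valued forecasts cost at most one further iterated logarithm.

\begin{theorem}
\label{thm:real}
For every $[0,1]$-valued class there is a calculable bound $B$ with
$\P(\Gamma_n\le B)\ge1-\delta$ for every stochastic process, such that
\[
\E B\le Cr\log\frac er\,\log\log\frac{e^2}r
\]
whenever the covariates are i.i.d.\ and
$\max\{\Rad_n,\sqrt{\kappa/n}\}\le r\le1$.
\end{theorem}

Neither bound requires knowledge of $r$.

\subsection{General Losses}
\label{sec:general}

\citet{MS} allow any bounded loss and use the Rademacher complexity of the
losses. In that generality no nontrivial guarantee is possible. In the next
example there are no covariates, and a forecast is a fixed set of outcomes that
is predicted not to occur.

\begin{theorem}
\label{thm:general}
For every $n\ge2$ and $\varepsilon>0$ there are a finite set $\Y$ and a class of
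subsets $S\subset\Y$, with losses $\one\{Y_t\in S\}$, such that the following
holds for i.i.d.\ uniform $Y_t$. The losses have Rademacher complexity at most
$3/n$, and every valid bound satisfies
\[
\P\left(B\ge1-\frac2n-\varepsilon\right)\ge1-\delta-\varepsilon .
\]
\end{theorem}

Here the source does not depend on $B$, so even a bound tuned to it is vacuous.
Thms.~\ref{thm:upper} and~\ref{thm:real} escape this because nearby forecasts
have nearby losses at every outcome, including those that did not occur.

\subsection{Concentration and Chaining}

The upper bounds rest on two lemmas. For a set of times $I$, let
\[
M_I(g)=\sum_{t\in I}\Big(\E\big[\ell(Y_t,g(X_t))\mid\F_{t-1}\big]-\ell(Y_t,g(X_t))\Big).
\]
For $\lambda>0$ put $\psi_\lambda(x)=\min\{\lambda x^2,|x|\}$ and
$d_I^\lambda(f,g)=\sum_{t\in I}\psi_\lambda(f(X_t)-g(X_t))$.

\begin{lemma}
\label{lem:link}
Let $I$ be an interval of times after $m$, let $y>0$, and let $f,g\in\G$ and
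$\lambda>0$ be chosen on the basis of $X_1^m$. Given $X_1^m$, each of
\begin{align}
M_I(g)&\le\sqrt{|I|\,y/2},\label{eq:azuma}\\
M_I(f)-M_I(g)&\le2d_I^\lambda(f,g)+y/\lambda\label{eq:link}
\end{align}
fails with probability at most $e^{-y}$. Also, almost surely,
$M_I(f)-M_I(g)\le2d_I(f,g)$ for all $f,g\in\G$.
\end{lemma}

\begin{proof}
The first claim is the Azuma--Hoeffding inequality. The difference of the two
losses at time $t$ lies in $[-c_t,c_t]$, where $c_t=|f(X_t)-g(X_t)|$ is
$\F_{t-1}$-measurable. This gives the last claim. By Hoeffding's lemma, the
increment $W_t$ of $M_I(f)-M_I(g)$ satisfies
\[
\log\E[e^{\lambda W_t}\mid\F_{t-1}]\le\min\{\lambda^2c_t^2/2,\,2\lambda c_t\}
\le2\lambda\psi_\lambda(c_t).
\]
Markov's inequality for the resulting supermartingale gives \eqref{eq:link}.
\end{proof}

The second lemma is the Bernoulli theorem of \citet{BL}, combined with the
majorizing measure theorem \citep{Tal}.

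\begin{lemma}[\citealp{BL,Tal}]
\label{lem:bernoulli}
Let $(v_g)_{g\in\G}$ be a bounded family in $\mathbb R^m$, and let
$s=\E\sup_g\langle\xi,v_g\rangle$. There are decompositions $v_g=a_g+b_g$ and
successively finer partitions $\A_0,\A_1,\dots$ of $\G$, with
$|\A_j|\le2^{2^j}$, such that
\[
\|a_g\|_1+\sum_{j\ge0}2^{j/2}w_j(g)\le Cs\qquad\text{for all }g .
\]
Here $w_j(g)$ is the Euclidean diameter of the vectors $b_f$ with $f$ in the
cell of $\A_j$ that contains $g$.
\end{lemma}

\section{Discussion}
\label{sec:discussion}

\subsection{Relationship with Existing Work}

\begin{table}[t]
\centering\small
\caption{Risk bounds for classification. The first two rows concern the
marginal risk, and the others the conditional risk.}
\label{tab:compare}
\medskip
\begin{tabular}{llll}
\hline
Valid for & Reference & Complexity & Also requires\\
\hline
I.i.d. & \citet{BM} & Empirical Rademacher & Nothing\\
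$\beta$-mixing & \citet{MR} & Blocked Rademacher & Mixing coefficients\\
All processes & \citet{RST15,BDR} & Sequential & Supremum over trees\\
All processes & Thm.~\ref{thm:upper} & Empirical Rademacher & Observed drift\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} summarizes the main alternatives. Sequential Rademacher
complexity determines the worst case of $\E\Gamma_n$ over all processes
\citep{RST15}, and \citet{BDR} control it by majorizing measures. This worst
case need not tend to zero even for threshold classifiers, so it does not tell
us how small a valid bound can be on a benign source. \citet{KM} use
distribution-dependent sequential covering numbers, which involve unobserved
branches of the process. \citet{FRS} obtain regret bounds in terms of empirical
Rademacher complexity on every sequence, under a martingale decoupling
condition on the class. We put no condition on the class, and ask for a small
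bound only on i.i.d.\ sources. We know of no earlier determination of what this
costs.

Our upper bounds borrow the idea of building covers from past covariates, over
epochs of doubling length, from \citet{LM}. Related covers are studied by
\citet{WHGS} and, for VC classes with unknown i.i.d.\ features, by \citet{WS}.
In that work a stochastic assumption ensures that the cover continues to fit.
In ours the fit is measured afterwards and added to the bound. The drift is a
variant of the maximum discrepancy of \citet{BBL}, applied to disagreements
between forecasters.

The closest relative of Thm.~\ref{thm:lower} is the result of \citet{HLW} that
a class of VC dimension $V$ can force order $V\log(n/V)$ prediction mistakes on
i.i.d.\ data. That number is at most of order $\sqrt{nV}$, the worst-case value
of $n\Rad_n$, so it does not separate mistakes from Rademacher complexity. Our
construction does: under $\bar P$ every learner errs with probability $1/2$ at
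each fresh time, and so makes order $k\log(n/k)$ mistakes although
$n\Rad_n\le9k$ for every $P_\omega$. When the law of the covariates is known,
regret of order $n\Rad_n$ is attainable \citep{RST11}.

\subsection{Examples}

The logarithm in \eqref{eq:size} arises only when $m\Rad_m$ is nearly constant
over many doublings of $m$. If $\Rad_m=O(m^{-\alpha})$ for some
$0<\alpha\le1/2$, the sum is geometric and $\E B=O(n^{-\alpha})$.

The bound \eqref{eq:bound} also adapts to dependence. Let $\beta(\tau)$ be the
$\beta$-mixing coefficient of the covariates at lag $\tau$.

\begin{proposition}
\label{prop:mixing}
If $\G$ is binary with VC dimension at most $V\ge1$ and the covariates are
stationary, then \eqref{eq:bound} satisfies, for every integer $\tau\ge1$,
\[
\E B\le C\left(\sqrt{\frac{V+\kappa}n}+\frac{\tau V\log^2(2n)}n+\beta(\tau)\right).
\]
\end{proposition}

If $\beta(\tau)=O(\tau^{-b})$ for some $b>1$, taking
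$\tau=\lceil n^{1/(2b)}\rceil$ gives $\E B=O(n^{-1/2})$. This covers, for
example, linear threshold rules with rational coefficients in a fixed number of
lagged values. The user needs neither to know $b$ nor to believe that the
process mixes, since mixing affects only the size of the bound.

\subsection{Conclusion}

Calculable Rademacher bounds for the conditional risk of a time series do
exist, and they do not even need stationarity. They cannot have the i.i.d.\
size. For classification the unavoidable factor is $\log(1/r)$, and for general
losses the bound may have to be vacuous. We do not know whether the iterated
logarithm in Thm.~\ref{thm:real} is necessary. We have also not computed the
constant $C_0$, which inherits the constant of Lem.~\ref{lem:bernoulli}, or
considered the cost of evaluating the bounds.

\appendix

\section{Additional Proofs}

We extend the notation by $\psi_\infty(x)=|x|$, so that $d_I^\infty=d_I$. For
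stationary covariates, let
\[
D^\lambda(f,g)=\E\,\psi_\lambda(f(X_1)-g(X_1)),\qquad
E_I^\lambda=\sup_{f,g\in\G}\big|d_I^\lambda(f,g)-|I|D^\lambda(f,g)\big| .
\]
Each $\psi_\lambda$ is $2$-Lipschitz and vanishes at zero. For i.i.d.\
covariates, symmetrization and the contraction principle therefore give
\begin{equation}
\label{eq:uniform}
\E E_I^\lambda\le Cm\Rad_m\qquad\text{whenever }|I|\le m\text{ and }0<\lambda\le\infty .
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Fix a block and write $I=I_i$, $T=T_i$, $m=m_i$ and $\Delta=\Delta_i$. Put
$z=\kappa+i>2$ and $K=m\eRad_m+\sqrt{mz}$. We claim that, with probability at
least $1-e^{-z}$,
\begin{equation}
\label{eq:block}
\sup_gM_I(g)\le C(K+\Delta).
\end{equation}
If $z>m$ this holds because $M_I(g)\le m\le K$. So assume $z\le m$, which gives
$K\ge z$.

Apply Lem.~\ref{lem:bernoulli} to the distinct vectors $v_g=(g(X_t))_{t\in T}$.
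There are finitely many possible sets of such vectors, and we fix a choice of
decompositions and partitions for each. Let $\pi_jg$ be the first element, in a
fixed enumeration of $\G$, of the cell of $\A_j$ containing $g$. All these
objects are measurable functions of $X_1^m$.

Where two binary vectors differ, either their $a$-parts or their $b$-parts
differ by at least $1/2$. Thus
$d_T(f,f')\le2\|a_f-a_{f'}\|_1+4\|b_f-b_{f'}\|_2^2$. By the definition of the
drift, any $f,f'$ in the cell of $\A_j$ containing $g$ satisfy
\begin{equation}
\label{eq:cell}
d_I(f,f')\le\Delta+C\big(K+w_j(g)^2\big).
\end{equation}

Let $j_0\le j_1$ be the least integers with $2^{j_0}\ge z$ and $2^{j_1}\ge K$.
Apply \eqref{eq:azuma}, with $y=2^{j_0+2}$, to every representative
$\pi_{j_0}g$. Except with probability $e^{-3z}$, all of them have
$M_I(\pi_{j_0}g)\le2\sqrt{mz}$.

For $j_0\le j<j_1$, apply \eqref{eq:link} to the pairs $(\pi_{j+1}g,\pi_jg)$
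with
\[
y=2^{j+2},\qquad\lambda=2^{j/2}\big(K+w_j(g)^2\big)^{-1/2}.
\]
The pair and $\lambda$ are determined by the cell of $\A_{j+1}$ containing $g$.
The total failure probability is therefore at most
$\sum_{j\ge j_0}2^{2^{j+1}}e^{-2^{j+2}}\le2e^{-2z}$. Otherwise,
$d_I^\lambda\le\lambda d_I$ and \eqref{eq:cell} give
\[
M_I(\pi_{j+1}g)-M_I(\pi_jg)\le C2^{j/2}\left(\frac\Delta{\sqrt K}+\sqrt K+w_j(g)\right).
\]
Since $2^{j_1}\le2K$, these terms sum to at most $C(K+\Delta)$.

Finally, $w_{j_1}(g)^2\le CK^22^{-j_1}\le CK$. So \eqref{eq:cell} and the last
part of Lem.~\ref{lem:link} give $M_I(g)-M_I(\pi_{j_1}g)\le C(K+\Delta)$. As
$e^{-3z}+2e^{-2z}\le e^{-z}$, this proves \eqref{eq:block}.

Now sum over the blocks. The failure probabilities total at most
$\sum_ie^{-\kappa-i}\le\delta$. Time $1$ contributes at most $1$, and
$\sum_i\sqrt{m_i(\kappa+i)}\le C\sqrt{n\kappa}$. This proves that
\eqref{eq:bound} bounds $\Gamma_n$.

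For i.i.d.\ covariates, $|I_i|\le|T_i|$ implies
$\Delta_i\le E^\infty_{I_i}+E^\infty_{T_i}$. Hence \eqref{eq:uniform} gives the
first inequality in \eqref{eq:size}. The second follows from
$m_i\Rad_{m_i}\le\min\{2n/2^i,\,nr\}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:real}]
We first fix $r\le1/2$ with $nr^2\ge1$ and build a bound $B_r$ that fails with
probability at most $e^{-nr^2}$.

\emph{Construction.}
Let $L=\lceil\log_2(1/r)\rceil$, so that $m_L\le2nr$. For $1\le i\le L$ and
$0\le j\le N_i:=\lceil2L/i\rceil-1$, put
\[
H_{ij}=2^{ij}nr^2,\qquad\lambda_{ij}=2^{i(j+1)}r .
\]
For finite nonempty $W\subset\G$, let
$\rad_I^\lambda(W)=\sup_{f\in\G}\min_{g\in W}d_I^\lambda(f,g)$. Fix $g_0\in\G$
and set $W_{i0}=\{g_0\}$. For $j\ge1$, consider the sets $W$ with
$\log|W|\le H_{ij}$. Let $W_{ij}$ be the first of them, in a fixed enumeration,
for which $\rad_{T_i}^{\lambda_{ij}}(W)$ is within $1$ of the infimum. Define
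\[
\rho_{ij}=\rad_{I_i}^{\lambda_{ij}}(W_{ij}),\qquad
B_r=3r+\sum_{i=1}^L\sum_{j=0}^{N_i}\left(4r+\frac{2\rho_{ij}}n\right).
\]
Thus each net is chosen on the past and its radius is measured on the block.

\emph{Validity.}
For $j<N_i$, apply \eqref{eq:link} on $I_i$ to all pairs in
$W_{i,j+1}\times W_{ij}$, with $\lambda=\lambda_{ij}$ and $y=4H_{i,j+1}$. Then
$y/\lambda=4nr$, and there are at most $e^{2H_{i,j+1}}$ pairs. Also apply
\eqref{eq:azuma} to $g_0$ on $\{m_L+1,\dots,n\}$, with $y=2nr^2$. The total
failure probability is at most
\[
e^{-2nr^2}+\sum_{i,l\ge1}\exp(-2^{il+1}nr^2)\le e^{-nr^2}.
\]
Suppose none of these inequalities fails. Given $f\in\G$ and a block $I_i$, set
$f_{N_i+1}=f$. For $j=N_i,\dots,0$, choose $f_j\in W_{ij}$ with
$d_{I_i}^{\lambda_{ij}}(f_{j+1},f_j)\le\rho_{ij}$. For $j<N_i$ we have
\[
M_{I_i}(f_{j+1})-M_{I_i}(f_j)\le2\rho_{ij}+4nr .
\]
The same holds for $j=N_i$ by the last part of Lem.~\ref{lem:link}, because
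$|x|\le\psi_\lambda(x)+1/\lambda$ and $\lambda_{iN_i}\ge1/r$. The terms
$M_{I_i}(g_0)$ sum to at most $nr$, and the first $m_L$ times contribute at most
$2nr$. Hence $\Gamma_n\le B_r$.

\emph{Size.}
Let the covariates be i.i.d.\ with $\Rad_n\le r$. We show that
$\E\rho_{ij}\le Cnr$. For $j=0$ we have $\rho_{i0}\le\lambda_{i0}m_i\le2nr$.

For $j\ge1$, put $\mu=2^{ij}r$, so that $H_{ij}=\mu nr\ge2$. By Markov's
inequality and \eqref{eq:uniform}, some fixed sample $x_1^n$ has both
$\eRad_n\le Cr$ and $E^\mu_{\{1,\dots,n\}}\le Cnr$. Apply
Lem.~\ref{lem:bernoulli} to this sample. Let $l$ be the largest integer with
$2^l\le H_{ij}$, and let $W^*$ contain one element from each cell of $\A_l$.
Then $\log|W^*|\le H_{ij}$ and $w_l(g)^2\le Cnr/\mu$ for all $g$.

On $x>0$ the function $\sqrt{\psi_\mu(x)}$ is increasing and
$\sqrt{\psi_\mu(x)}/x$ is nonincreasing. So $\sqrt{\psi_\mu}$ is subadditive,
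and $\psi_\mu(a+b)\le2|a|+2\mu b^2$. For $f,g$ in the same cell it follows that
\[
nD^\mu(f,g)\le2\|a_f-a_g\|_1+2\mu\|b_f-b_g\|_2^2+Cnr\le Cnr .
\]
Write $\lambda=\lambda_{ij}=2^i\mu$. Since $\psi_\lambda\le2^i\psi_\mu$ and
$m_i\le2n/2^i$, such pairs have $m_iD^\lambda(f,g)\le Cnr$. The nonrandom set
$W^*$ was a candidate for $W_{ij}$, and $|I_i|\le|T_i|$. Therefore
\[
\rho_{ij}\le\rad_{T_i}^\lambda(W_{ij})+E_{T_i}^\lambda+E_{I_i}^\lambda
\le Cnr+1+2E_{T_i}^\lambda+E_{I_i}^\lambda ,
\]
and \eqref{eq:uniform} gives $\E\rho_{ij}\le Cnr$. The number of pairs $(i,j)$
is $\sum_{i\le L}\lceil2L/i\rceil\le CL\log(eL)$, so $\E B_r\le CrL\log(eL)$.

\emph{Unknown $r$.}
Let $r_l=2^l\sqrt{\kappa/n}$ for $l\ge0$, and let $B$ be the minimum of $1$ and
of all $B_{r_l}$ with $r_l\le1/2$. It fails with probability at most
$\sum_l\exp(-4^l\kappa)\le\delta$. If the $r$ of the theorem is at most $1/4$,
we use the $r_l$ in $[r,2r)$. Otherwise $B\le1$ suffices.
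\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:general}]
Take a complete $K$-ary tree of height $H>n$, and let $M$ be its number of
non-root nodes. Let $\Y=\{1,\dots,q\}^{M+1}$. We call the first coordinate of a
point its \emph{name} and the rest its \emph{list}. Two points are
\emph{linked} if the name of one appears in the list of the other. The class
consists of all sets whose distinct elements are pairwise linked.

Let $A$ be the event that $Y_1,\dots,Y_n$ are distinct and no two are linked.
For i.i.d.\ uniform data, $\P(A^c)\le n^2(M+1)/q$. On $A$, each set in the class
contains at most one observation, so its training error is at most $1/n$ and the
empirical Rademacher complexity is at most $2/n$. For large $q$ the expected
complexity is thus at most $3/n$.

We now label each non-root node $v$ with a random point $y_v$. The names are
independent and uniform. The list of $v$ holds the names of its siblings and of
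all their descendants, in a fixed order, padded with fresh uniform entries. Along
any downward path the labels use disjoint sets of random entries, so they are
i.i.d.\ uniform on $\Y$.

Independently, let $V_t$ be the stationary Markov chain on the non-root nodes
that moves to a uniform child, or from a leaf to a uniform child of the root.
It is irreducible, and its depth is uniform on $\{1,\dots,H\}$. For each fixed
labelling, $Y_t=y_{V_t}$ is stationary and ergodic. Let $A'$ be the event that
$V_1,\dots,V_n$ is a downward path. It has probability at least $1-n/H$. Given
$A'$, and averaging over the labelling, $Y_1^n$ is i.i.d.\ uniform.

On $A'$, let $S$ consist of the labels of the siblings of $V_2,\dots,V_n$. Take
distinct nodes $v$ and $w$, siblings of $V_s$ and $V_t$ respectively, with
$s\le t$. Then $w$ is a sibling of $v$ or a descendant of $V_s$, so its name is
in the list of $v$. Hence $S$ belongs to the class.

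Except with probability $M^2/q$, all nodes have different names, and then $Y_t$
determines $V_t$. For such a labelling, on $A'$, the conditional expected loss
of $S$ is at least $1-1/K$ at every time $t\ge2$. On $A\cap A'$ we thus have
$\Gamma_n\ge1-1/K-2/n$. Applying validity to each labelling and averaging, we
find that i.i.d.\ uniform data satisfy
\[
\P\left(B\ge1-\frac1K-\frac2n\right)
\ge1-\delta-\frac nH-\frac{M^2+n^2(M+1)}q .
\]
Choose $K$ and $H$ large, and then $q$ large.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:mixing}]
We use two standard facts about VC classes \citep[see][]{BBL05}. First,
$\eRad_m\le C\sqrt{V/m}$ on every sample, so
$\sum_im_i\eRad_{m_i}\le C\sqrt{nV}$. Second, the disagreement sets
$\{f\ne g\}$ have at most $(2n+1)^{2V}$ traces on $2n$ points. For i.i.d.\
covariates and $|I|\le n$, the relative deviation inequalities of Vapnik and
Chervonenkis then bound each of
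\begin{equation}
\label{eq:relative}
\E\sup_{f,g}\big(d_I(f,g)-2|I|D^\infty(f,g)\big),\qquad
\E\sup_{f,g}\big(|I|D^\infty(f,g)-2d_I(f,g)\big)
\end{equation}
by $CV\log(2n)$.

For stationary covariates, split an interval $I$ into its residue classes modulo
$\tau$. By the coupling lemma of \citet{Berbee}, the covariates in each class
can be coupled to an i.i.d.\ sequence with the same marginal so that each term
differs with probability at most $\beta(\tau)$. Both expectations in
\eqref{eq:relative} are therefore at most $C\tau V\log(2n)+2|I|\beta(\tau)$.
Since $|I_i|\le|T_i|$,
\[
d_{I_i}-4d_{T_i}\le\big(d_{I_i}-2|I_i|D^\infty\big)+2\big(|T_i|D^\infty-2d_{T_i}\big).
\]
Thus $\E\Delta_i\le C\tau V\log(2n)+Cm_i\beta(\tau)$, and summing over the
$\lceil\log_2n\rceil$ blocks finishes the proof.
\end{proof}

\end{document}
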